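# Worst-Case Risk of Least Squares Model Averaging by Prediction Criterion: Exact Limits for Subexponential and Parsimonious Model Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the risk of the model average prediction criterion (MAPC) estimator of Xie (2012) can exceed that of unrestricted least squares. Errors are Gaussian and homoskedastic. The list of $M$ models, nested or not, contains a correctly specified unrestricted model with $k$ regressors, of which $o(k)$ are compulsory. We let $k\to\infty$ and $k/n\to c<1$. When $\log M=o(k)$, we find the exact limit of the worst-case risk ratio as a function of $c$ and $\alpha=\lim M/k$. It equals one only when $\alpha=0$. For $\alpha\ge1$ it equals $2$ if $c\le1/2$, and $1+8c(1-c)/\{1+4c(1-c)\}$ if $c>1/2$. For Mallows averaging it equals $1+\min(\alpha,1)$ for every $c$. The values for $\alpha\ge1$ are already approached with equicorrelated regressors whose $t$-ratios all diverge. The condition $\log M=o(k)$ is sharp when models may impose general linear restrictions. For arbitrarily many such models, each of dimension $o(k)$, we again find the exact limit, which is $(1+\sqrt{17})/2$ when $c\le1/2$.

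JEL classification: C13, C52

Keywords: Model Averaging, MAPC, Maximum Risk, Non-nested Models, Degrees of Freedom

## 1 Introduction

A researcher who is unsure which regressors matter can always include them all. Model averaging aims to improve on this unrestricted regression by combining it with smaller models. Because the weights are estimated, averaging can also do worse, and the researcher needs to know by how much.

Hansen (2007) introduced Mallows model averaging (MMA). Wan, Zhang and Zou (2010) and Zhang (2021) proved its asymptotic optimality for non-nested models, provided that the best attainable risk is large relative to the number of models. Xie (2012) proposed MAPC, an averaging version of the criterion of Amemiya (1980) that needs no preliminary variance estimate. His simulations show two patterns. First, the risk of averaging divided by that of the unrestricted regression is hump-shaped in the signal strength and rises above one. Second, the curve for MAPC lies below the curve for MMA. His theory gives neither the height of the hump nor a comparison of the two criteria.

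For nested models the hump can be removed. Hansen (2014) showed that MMA has lower asymptotic risk than the unrestricted regression when regressors enter in groups of at least four. Zhang, Ullah and Zhao (2016) gave a finite sample version.

Results for non-nested models mostly concern the best fixed weights; see Peng (2025) and Cui and Yang (2026). The closest is due to Peng (2026). With known variance $\sigma^2$, he bounds the risk of MMA by that of the best weights plus $C\sigma^2M$, for an unspecified constant $C$. This bounds the hump by $1+CM/k$. His lower bounds are relative to the best weights and imply no loss relative to the unrestricted regression. Lecué and Mendelson (2009) showed that least squares over the convex hull of fixed functions can be suboptimal relative to the best single function. On the other hand, Bellec (2018) showed that a different criterion, $Q$-aggregation, comes within $O(\sigma^2\log M)$ of the best single model. The height of the hump is therefore a property of the criterion.

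In this paper we compute that height for MAPC and MMA, with Gaussian errors and a correctly specified unrestricted model. Our main tool is an inequality for lists with $\log M=o(k)$. To first order, the extra loss from averaging is at most the increase in the sum of squared residuals that the criterion accepts. This yields the exact worst-case risk and a rigorous version of Xie's comparison. In the limit, the worst case of MAPC over such lists is never above that of MMA. When $M\ge k$, it is strictly lower exactly when the regressors use up more than half of the sample.

The inequality fails with $e^{\kappa k}$ models, for every $\kappa>0$, because averaging can then amplify the noise. We find the exact worst case in this regime when the restricted models are small and their number is unlimited.

Section 2 sets out the framework. Section 3 gives the exact worst case for subexponential lists. Section 4 studies the regressor design of Xie's simulations, and Section 5 treats exponentially long lists. Section 6 concludes. All proofs are in Appendix A.

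## 2 Model Averaging and Excess Risk

Let $y=\mu+u\in\mathbb R^n$. Model $m=1,\dots,M$ is a linear subspace with projection matrix $P^{(m)}$ and dimension $k^{(m)}$. One of them, the unrestricted model $L$, contains all the others and has dimension $k<n$. Every model contains $k-p$ core regressors. The other $p$ regressors of model $L$ are potential regressors. A *subset model* uses the core regressors and some of the potential regressors. A general model may use linear combinations of the latter.

For $w$ in the unit simplex $H_M$, define
$$P(w)=\sum_m w^{(m)}P^{(m)},\qquad k(w)=\sum_m w^{(m)}k^{(m)},\qquad \mathrm{SSR}(w)=\|y-P(w)y\|^2 .$$
Let $w_L$ put all weight on model $L$, and let $\hat\sigma_L^2=\mathrm{SSR}(w_L)/(n-k)$. The two criteria are
$$\mathrm{MAPC}_n(w)=\mathrm{SSR}(w)\,\frac{n+k(w)}{n-k(w)},\qquad \mathrm{MMA}_n(w)=\mathrm{SSR}(w)+2\hat\sigma_L^2\,k(w).$$
We write $\hat w$ for any measurable global minimizer of the criterion under discussion.

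**Assumption 1** *The regressors are fixed, $\mu$ belongs to model $L$, and $u\sim \mathrm N(0,\sigma^2I)$.*

The loss is $L_n(w)=\|P(w)y-\mu\|^2$, so the unrestricted regression has risk $k\sigma^2$. We study the normalized excess risk
$$\mathcal E_n=\frac{\mathbb E L_n(\hat w)-k\sigma^2}{p\sigma^2}.$$

**Assumption 2** *As $n\to\infty$, we have $p\to\infty$, $p/k\to1$ and $k/n\to c\in[0,1)$.*

Xie's asymptotics correspond to $c=0$, while $c>0$ describes samples that are small relative to the model. Under Assumption 2, the risk ratio plotted in his figures is $1+\mathcal E_n+o(1)$.

Let $V$ be the orthogonal complement of the core regressors within model $L$, so that $\dim V=p$. Let $\epsilon$ be the projection of $u$ on $V$. Each $B_m=P^{(L)}-P^{(m)}$ is a projection acting on $V$. Put
$$B(w)=\sum_m w^{(m)}B_m,\qquad g(w)=B(w)y,\qquad d(w)=\mathrm{Tr}\,B(w)=k-k(w).$$
Thus $g(w)$ is the correction that averaging subtracts from the unrestricted fit, and $d(w)$ is the number of parameters saved. We have
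$$\mathrm{SSR}(w)-\mathrm{SSR}(w_L)=\|g(w)\|^2,\qquad L_n(w)-L_n(w_L)=\|g(w)\|^2-2\epsilon^\top g(w).\tag{1}$$

## 3 Asymptotic Worst-Case Risk

### 3.1 A Bound on the Extra Loss

We first show that MAPC is a Mallows criterion with a smaller, data-dependent penalty.

**Lemma 1** *Let Assumption 1 hold.*

(i) *If $\lambda\ge0$ and $w$ minimizes $\mathrm{SSR}(\cdot)+2\lambda k(\cdot)$ on $H_M$, then $\|g(w)\|^2\le\lambda d(w)$.*

(ii) *Almost surely, each MAPC minimizer $\hat w$ minimizes $\mathrm{SSR}(\cdot)+2\hat\lambda k(\cdot)$, where*
$$\hat\lambda=\frac{n\,\mathrm{SSR}(\hat w)}{n^2-k(\hat w)^2}\le\hat\sigma_L^2 .$$

Lemma 1 and the triangle inequality bound the risk ratio by four. To do better, we must control the cross term in (1).

**Assumption 3** $\log M=o(p)$.

This allows any polynomial number of models. It also allows all subsets of $o(p)$ potential regressors.

**Theorem 1** *Let Assumptions 1 and 3 hold with $p\to\infty$, and fix $\Lambda,\eta>0$. With probability tending to one, uniformly in the regressors, the list and $\mu$, the following holds. Every $w$ that minimizes $\mathrm{SSR}(\cdot)+2\lambda k(\cdot)$ for some $\lambda\in[0,\Lambda\sigma^2]$ satisfies*
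$$L_n(w)-L_n(w_L)\le \mathrm{SSR}(w)-\mathrm{SSR}(w_L)-2\sigma^2\big(d(w)-M\big)_++\eta\sigma^2p .$$

Theorem 1 places no condition on the best attainable risk, on collinearity or on the size of $\mu$. It holds for all these penalties at once, so it covers the random penalty of MAPC.

The proof uses Maurey's sampling argument (Pisier, 1981), which Bellec (2018) and Peng (2026) also apply to aggregation. Here we sample only to approximate the matrix acting on the noise, and we leave the bias $B(w)\mu$ exact. Locally, the estimator then becomes a projection on a convex set. Its degrees of freedom follow from the formula of Stein (1981), as in Meyer and Woodroofe (2000).

### 3.2 The Exact Height of the Hump

It remains to find how large an increase in SSR the criterion accepts. Put $x=\|g(w)\|^2/(p\sigma^2)$ and $t=d(w)/p$. By (1),
$$\frac{\mathrm{MAPC}_n(w)-\mathrm{MAPC}_n(w_L)}{p\sigma^2}=\frac{(n+k-pt)x-2nt\,\hat\sigma_L^2/\sigma^2}{n-k+pt}.\tag{2}$$
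Uniformly over bounded $x$ and $t\in[0,1]$, this converges in probability to
$$F_c(x,t)=\frac{(1+c-ct)x-2t}{1-c+ct}.$$
The corresponding limit for MMA is $F_0(x,t)=x-2t$, whatever the value of $c$.

Replacing $w$ by $\omega w+(1-\omega)w_L$ changes $(x,t)$ to $(\omega^2x,\omega t)$. A global minimizer cannot gain from any such change. With $\nu=1-c+ct$, define
$$D_t(\omega)=(2-\nu)(1-c+\nu\omega)-ct\nu\omega^2,\qquad G_c(t)=\frac{2(1-c)t}{\max_{0\le\omega\le1}D_t(\omega)} .$$

**Lemma 2** *Let $x\ge0$ and $t\in[0,1]$.*

(i) *The point $\omega=1$ minimizes $F_c(\omega^2x,\omega t)$ on $[0,1]$ if and only if $x\le G_c(t)$. It is the only minimizer if $x<G_c(t)$.*

(ii) *$G_c$ is continuous and nondecreasing, and $G_c(t)\le t$. The inequality is strict if $c>0$ and $0<t<1$.*

(iii) *The value $\bar G_c=G_c(1)$ is*
$$\bar G_c=\begin{cases}1,&c\le1/2,\\[4pt] \dfrac{8c(1-c)}{1+4c(1-c)},&c>1/2.\end{cases}$$

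(iv) *If $c\le1/2$, then $G_c(t)=(1-c)t/\{1-c+\nu(1-\nu)\}$ and $G_c'\le2$.*

**Theorem 2** *Let Assumptions 1, 2 and 3 hold, and let $M/p\to\alpha\in[0,\infty]$. Take the supremum over all regressors, all lists of at most $M$ models, and all $\mu$ in model $L$. For MAPC,*
$$\sup\mathcal E_n\;\longrightarrow\;\Psi(c,\alpha)\equiv\max_{0\le t\le1}\big\{G_c(t)-2(t-\alpha)_+\big\}.$$
*For MMA the limit is $\Psi(0,\alpha)=\min(\alpha,1)$. Both limits are unchanged if only subset models are allowed.*

Lemma 2 gives three consequences.

First, $\Psi(c,\alpha)=0$ if and only if $\alpha=0$. Matching the unrestricted regression asymptotically is a much weaker aim than asymptotic optimality. It is guaranteed by the length of the list alone exactly when $M=o(p)$.

Second, $\Psi(c,\alpha)=G_c(\min(\alpha,1))$ when $c\le1/2$, and $\Psi(c,\alpha)=\bar G_c$ when $\alpha\ge1$. For $c=0$, each added model can cost as much as one estimated parameter, until there are $p$ models. Further models cause no more damage while Assumption 3 holds.

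Third, $\Psi(c,\alpha)\le\Psi(0,\alpha)$, so the worst case of MAPC is never above that of MMA. For $0<\alpha<1$ the inequality is strict whenever $c>0$. For $\alpha\ge1$ it is strict exactly when $c>1/2$. This compares maxima and does not assert dominance at each $\mu$.

Table 1: Limiting Worst-Case Risk Ratios

| $\alpha$ | $c$ | MAPC | MMA |
|---|---|---|---|
| $1/2$ | $1/4$ | 1.436 | 1.5 |
| $1/2$ | $1/2$ | 1.364 | 1.5 |
| $\ge1$ | $\le1/2$ | 2 | 2 |
| $\ge1$ | $3/4$ | 1.857 | 2 |
| $\ge1$ | $9/10$ | 1.529 | 2 |

The remaining results are stated for MAPC. They hold for MMA, with the same proofs, when $F_c$ and $\bar G_c$ are replaced by $F_0$ and $1$.

## 4 Equicorrelated Regressors

The lower bound in Theorem 2 uses nearly collinear regressors. We now show that the value $\bar G_c$ also arises in an ordinary design. The next lemma identifies the estimator without solving for its weights.

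**Lemma 3** *Let Assumptions 1 and 2 hold with $\sigma=1$, and let $0<x<\bar G_c$. Suppose that a vector $v\in V$ and weights $\tilde w$, both possibly random, satisfy*

(a) $\|v\|^2=xp+o_p(p)$,

(b) $\min_m\{v^\top B_my-x\,\mathrm{Tr}B_m\}\ge-o_p(p)$,

(c) $d(\tilde w)=p-o_p(p)$ *and* $\|g(\tilde w)\|^2\le xp+o_p(p)$.

*Then $\|g(\hat w)-v\|^2=o_p(p)$ and $k(\hat w)=o_p(k)$.*

Let $Z$ be the matrix of potential regressors with the core regressors partialled out.

**Assumption 4** *One of the following holds.*

(i) *$Z^\top Z$ is proportional to $I+\tau\mathbf 1\mathbf 1^\top$ for a fixed $\tau>0$.*

(ii) *The core consists of an intercept and one regressor. The rows of nonconstant regressors are i.i.d. normal, independent of $u$, with unit variances and a fixed common correlation $\rho\in(0,1)$. Moreover, $p^3/n\to0$.*

Part (ii) is the regressor design of Xie (2012, Section 4.1), where $p$ is of order $n^{1/5}$. In that case Assumption 1 is understood conditionally on the regressors, and the risk is averaged over them.

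**Theorem 3** *Let Assumptions 1, 2 and 4 hold, and put $q=\lceil p^{3/4}\rceil$. Take any list of subset models that includes model $L$ and all models with $q$ potential regressors. For every $x\in(0,\bar G_c)$ there are coefficients such that*
$$\mathcal E_n\to x\qquad\text{and}\qquad k(\hat w)/k\xrightarrow{p}0,$$
*while the smallest absolute $t$-ratio of a potential regressor in model $L$ tends to infinity in probability.*

In the example, all potential coefficients have the same magnitude, and a vanishing fraction are negative. Small models built from the regressors with positive coefficients have greatly inflated estimates. Averaging them reproduces the unrestricted estimates of those coefficients, noise included, at almost no penalty. The criterion spends this apparent saving on dropping the regressors with negative coefficients. The estimator keeps the variance of the unrestricted regression and adds a squared bias of comparable size.

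If the list consists of model $L$ and all subsets of size at most $q$, Assumption 3 holds. The maximum risk ratio over the coefficients then converges to exactly $1+\bar G_c$. For the list of all $2^p$ subsets, which Xie uses, Theorem 3 shows that its lower limit is at least $1+\bar G_c$. In his design this bound is $2$, however small the fixed correlation $\rho>0$.

## 5 Exponentially Many Models

Fix a sequence $r_n$ with $2\le r_n=o(p)$. Call a list *parsimonious* if every model other than $L$ has at most $r_n$ dimensions beyond the core. The models may use linear combinations of the potential regressors.

**Theorem 4** *Let Assumptions 1 and 2 hold.*

(i) *For every $\kappa>0$, the supremum of $\mathcal E_n$ over $\mu$ and over parsimonious lists with $M\le e^{\kappa p}$ has lower limit strictly greater than $\bar G_c$.*

(ii) *The supremum of $\mathcal E_n$ over $\mu$ and over all finite parsimonious lists converges to*
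$$\bar G_c+\frac{\sqrt{9+8\sqrt{\bar G_c}}-3}{2}.$$

By part (i), Assumption 3 cannot be weakened to $\log M\le\kappa p$ in Theorem 2 or, consequently, in Theorem 1. By part (ii), the worst-case risk ratio over parsimonious lists tends to
$$\frac{1+\sqrt{17}}2=2.5615\ldots$$
for MAPC with $c\le1/2$, and for MMA with any $c$. In the extremal example the averaged fit multiplies the noise by about $1.28$, although it is a convex combination of projections. Thus the excess degrees of freedom due to tuning, in the sense of Tibshirani and Rosset (2019), exceed the dimension of the unrestricted model.

## 6 Conclusion

With Gaussian errors and a correct unrestricted model, the hump in Xie's risk curves has an exact worst-case height over subexponential lists. It depends only on the limits of $k/n$ and $M/k$. The continuous updating of the variance in MAPC lowers it. Once there are at least as many models as regressors, however, it does so only when $k/n$ exceeds one half. Exponentially long lists raise the hump further, by an amount that we determine for parsimonious lists.

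We have not determined the worst case for lists that are both exponentially long and not parsimonious. In particular, our result for the list of all subsets is a lower bound only.

## A Proof

The weights are unchanged when $y$ is rescaled, so we set $\sigma=1$. We argue along an arbitrary sequence of designs, lists and means, which gives the stated uniformity. Write $\hat g=g(\hat w)$, $\hat x=\|\hat g\|^2/p$ and $\hat t=d(\hat w)/p$.

Lemma 1 gives $\hat x\le\hat\sigma_L^2\hat t$ for both criteria. By (1), $|L_n(\hat w)-L_n(w_L)|/p$ is then at most $2\hat\sigma_L^2+\|\epsilon\|^2/p$, which has a bounded second moment. Limits and bounds in probability for the normalized loss difference therefore carry over to $\mathcal E_n$.

We use three standard facts about a standard normal vector $\epsilon$ in $\mathbb R^p$; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

- **(G1)** A $K$-Lipschitz function of $\epsilon$ has variance at most $K^2$. It deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2K^2)}$.
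- **(G2)** If $\|Q\|\le1$ in operator norm and $0<s\le1$, then $\mathrm P(|\epsilon^\top Q\epsilon-\mathrm{Tr}\,Q|>sp)\le2e^{-c_0s^2p}$ for an absolute constant $c_0>0$.
- **(G3)** If a set has probability at least $1/2$, then $\epsilon$ lies within distance $s$ of it with probability at least $1-e^{-s^2/2}$.

We also use the fact that the point $h$ of least norm in a compact convex set satisfies
$$\|z-h\|^2\le\|z\|^2-\|h\|^2\quad\text{for every $z$ in the set.}\tag{3}$$

**Proof of Lemma 1.** At $\omega w+(1-\omega)w_L$, the objective in (i) equals a constant plus $\omega^2\|g(w)\|^2-2\lambda\omega d(w)$. Its derivative at $\omega=1$ must be nonpositive, which gives (i).

For (ii), SSR is positive almost surely. The gradient of $\log\mathrm{MAPC}_n$ at $\hat w$ is a positive multiple of the gradient of $\mathrm{SSR}(\cdot)+2\hat\lambda k(\cdot)$, with $\hat\lambda$ held fixed. So $\hat w$ satisfies the first-order condition for this convex function on $H_M$, and hence minimizes it. With $\hat k=k(\hat w)$, part (i) gives
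$$\hat\lambda(n^2-\hat k^2)\le n(n-k)\hat\sigma_L^2+n\hat\lambda(k-\hat k).$$
That is, $\hat\lambda\{n(n-k)+\hat k(n-\hat k)\}\le n(n-k)\hat\sigma_L^2$, so $\hat\lambda\le\hat\sigma_L^2$. ∎

**Proof of Theorem 1.** Fix an integer $K\ge1$ and put $\delta=K^{-1/2}$. Below, $C$ denotes constants depending only on $\Lambda$. By (1), it suffices to show that, with probability tending to one, every $w$ in the statement satisfies
$$\epsilon^\top g(w)\ge\big(d(w)-M\big)_+-C\sqrt\delta\,p.\tag{4}$$

*Step 1: a cover of the simplex.* Let $\mathcal A$ be the set of averages of $K$ of the matrices $B_m$, with repetition allowed. Then $|\mathcal A|\le M^K=e^{o(p)}$. If the $K$ indices are drawn independently from $w$, their average $A$ satisfies $\mathbb E\|A-B(w)\|_F^2\le p/K$, where $\|\cdot\|_F$ is the Frobenius norm. Hence the nonempty compact convex sets
$$W_A=\{w\in H_M:\|B(w)-A\|_F^2\le\delta^2p\},\qquad A\in\mathcal A,$$
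cover $H_M$. On $W_A$ we have $|d(w)-\mathrm{Tr}A|\le\delta p$.

By (G2) and a union bound, with probability tending to one, $\|\epsilon\|\le2\sqrt p$ and $|\epsilon^\top B_lB_m\epsilon-\mathrm{Tr}(B_lB_m)|\le\delta^2p$ for all $l,m$. We can write $B(w)-A=\sum_m a_mB_m$ with $\sum_m|a_m|\le2$. On this event, therefore,
$$\|(B(w)-A)\epsilon\|^2\le5\delta^2p\qquad\text{for all }A\in\mathcal A,\ w\in W_A.\tag{5}$$

*Step 2: a convex projection for each $A$.* Let $\Pi_A$ be the metric projection on the nonrandom convex set $\{-B(w)\mu:w\in W_A\}$. Put
$$h_A(\epsilon)=A\epsilon-\Pi_A(A\epsilon).$$
This is the point of least norm in $\{B(w)\mu+A\epsilon:w\in W_A\}$, and it is 1-Lipschitz in $\epsilon$.

Almost everywhere, the Jacobian $J$ of $\Pi_A$ is symmetric with eigenvalues in $[0,1]$. Its rank is at most $M$, because the convex set has dimension at most $M$. If $A$ is invertible, Stein's formula and $0\preceq A\preceq I$ give
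$$\mathbb E\,\epsilon^\top h_A=\mathbb E\,\mathrm{Tr}\{(I-J)A\}\ge(\mathrm{Tr}A-M)_+.\tag{6}$$
For singular $A$, keep $\Pi_A$ fixed, apply this to $(1-s)A+sI$, and let $s\downarrow0$. The lower bound in (6) persists.

The variables $X_\pm=\|\epsilon\pm h_A\|$ are 2-Lipschitz, and $4\epsilon^\top h_A=X_+^2-X_-^2$. By (G1), with probability tending to one, $|X_\pm-\mathbb EX_\pm|\le\delta\sqrt p$ for every $A\in\mathcal A$. On that event,
$$|X_\pm^2-\mathbb EX_\pm^2|\le\delta\sqrt p\,(2X_\pm+\delta\sqrt p)+4.\tag{7}$$

*Step 3: comparison.* Work on the events above. Let $w$ be a minimizer for some $\lambda\le\Lambda$, choose $A$ with $w\in W_A$, and put $z=B(w)\mu+A\epsilon$. Lemma 1 and (5) give $\|h_A\|\le\|z\|\le C\sqrt p$.

Choose $w'\in W_A$ with $h_A=B(w')\mu+A\epsilon$. Optimality of $w$ gives $\|g(w)\|^2\le\|g(w')\|^2+4\Lambda\delta p$. By (5), $\|z\|^2\le\|h_A\|^2+C\delta p$. Then (3) and (5) yield
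$$\|g(w)-h_A\|\le C\sqrt{\delta p}.$$
Since $X_\pm\le C\sqrt p$, (6) and (7) give $\epsilon^\top h_A\ge(d(w)-M)_+-C\delta p$ for large $p$. The last two bounds imply (4). ∎

**Proof of Lemma 2.** Putting the two fractions over a common denominator gives
$$F_c(\omega^2x,\omega t)-F_c(x,t)=\frac{(1-\omega)\{2(1-c)t-xD_t(\omega)\}}{(1-c+ct)(1-c+c\omega t)}.$$
This proves (i).

Continuity follows from $D_t(0)>0$. The bounds in (ii) follow from $D_t(1)=2\{1-c+\nu(1-\nu)\}$. For monotonicity, first note that $G_0(t)=t$. For $c>0$, put $\psi(t)=(1+c-ct)/(1-c+ct)$, so that $cF_c(x,t)+1+c=(1-c+cx)\psi(t)$. By (i), $x\le G_c(t)$ is equivalent to
$$\frac{1-c+cx}{1-c+c\omega^2x}\le\frac{\psi(\omega t)}{\psi(t)}\qquad\text{for all }\omega\in[0,1].$$
The right side is nondecreasing in $t$, because $-t\psi'(t)/\psi(t)=ct/(1+c-ct)+ct/(1-c+ct)$ is increasing. Hence $G_c$ is nondecreasing.

For (iii), $D_1(\omega)=1-c+\omega-c\omega^2$ is maximized at $\omega=1$ if $c\le1/2$, and at $\omega=1/(2c)$ otherwise.

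For (iv), $D_t'(\omega)=\nu(2-\nu-2ct\omega)\ge0$, so the maximum is $D_t(1)$. The function $t\{1-c+\nu(1-\nu)\}$ has derivative
$$1-c+\nu(1-\nu)+ct(1-2\nu)\ge1-2c\ge0 .$$
Thus $G_c(t)/t^2$ is nonincreasing, and $G_c'(t)\le2G_c(t)/t\le2$. ∎

**Proof of Theorem 2.** We treat MAPC. For MMA, replace $F_c$ and $G_c$ by $F_0$ and $G_0$.

*Upper bound.* With probability tending to one, $(\hat x,\hat t)\in[0,2]\times[0,1]$. By (2) and optimality,
$$F_c(\hat x,\hat t)-\min_{0\le\omega\le1}F_c(\omega^2\hat x,\omega\hat t)=o_p(1).$$
The left side is a continuous nonnegative function of $(\hat x,\hat t)$. By Lemma 2, it vanishes only where $\hat x\le G_c(\hat t)$. Compactness gives
$$\hat x\le G_c(\hat t)+o_p(1).\tag{8}$$
Lemma 1 allows us to apply Theorem 1 with $\Lambda=2$. Hence
$$\{L_n(\hat w)-L_n(w_L)\}/p\le G_c(\hat t)-2(\hat t-\alpha)_++o_p(1)\le\Psi(c,\alpha)+o_p(1).$$

*Lower bound.* If $\Psi(c,\alpha)=0$, use model $L$ alone. Otherwise $\alpha>0$. Let $t$ attain the maximum and put $t_0=(t-\alpha)_+$. Since $G_c(t)>2t_0$, we may fix $x\in(t_0,G_c(t))$.

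Put $d=\lfloor tp\rfloor$ and $q=\min(M-1,d-1)$. Split $V$ orthogonally as
$$V=\mathrm{span}(h)\oplus U\oplus W\oplus W',$$
where $\|h\|=1$ and the last three spaces have dimensions $q-1$, $d-q$ and $p-d$. Then $\dim W/p\to t_0$. Let $f_1,\dots,f_q$ be the vertices of a simplex in $U$ centered at zero. Take it large enough to contain $\epsilon_U$, the projection of $\epsilon$ on $U$, with probability tending to one.

The potential regressors are $Th+f_j$ for $j=1,\dots,q$, together with bases of $W$ and $W'$. They are linearly independent for $T>0$. Model $j$ consists of the core, the basis of $W'$, and $Th+f_j$. Take $\mu=Th+b$, where $b\in W$ and $\|b\|^2=(x-t_0)p$.

As $T\to\infty$ with $n$ fixed, $B_j$ tends to the projection on $U\oplus W$. So, for $T$ large enough and uniformly in $j$,
$$B_jy=B_j(b-f_j+\epsilon)=b+\epsilon_W+\epsilon_U-f_j+o_p(1).$$
The component in $W$ is exactly $b+\epsilon_W$. The point of least norm in the convex hull of these $q$ vectors is therefore $g_0=b+\epsilon_W+o_p(1)$. It satisfies
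$$\|g_0\|^2/p\xrightarrow{p}x,\qquad \epsilon^\top g_0/p\xrightarrow{p}t_0 .$$

All $q$ restricted models have $\mathrm{Tr}B_j=d-1$. Hence $\hat g=\hat\omega g_0$, where $\hat\omega$ is their total weight. By (2) and Lemma 2(i), $\hat\omega\xrightarrow{p}1$. Equation (1) now gives $\mathcal E_n\to x-2t_0$. Let $x\uparrow G_c(t)$. ∎

**Proof of Lemma 3.** Averaging (b) with the weights $\hat w$ gives
$$v^\top\hat g/p\ge x\hat t-o_p(1).\tag{9}$$
By (a) and the Cauchy–Schwarz inequality, $\hat x\ge x\hat t^{\,2}-o_p(1)$. The function $F_c$ increases in its first argument, so (2) and (c) give
$$F_c(x\hat t^{\,2},\hat t)\le F_c(\hat x,\hat t)+o_p(1)\le F_c(x,1)+o_p(1).$$
Lemma 2(i) forces $\hat t\xrightarrow{p}1$, which is the claim about $k(\hat w)$. The second inequality then gives $\hat x\le x+o_p(1)$. By (9),
$$\|\hat g-v\|^2/p=\hat x-2v^\top\hat g/p+\|v\|^2/p\le o_p(1).\qquad∎$$

**Proof of Theorem 3.** Consider Assumption 4(i), and rescale so that $Z^\top Z=\Omega\equiv I+\tau\mathbf 1\mathbf 1^\top$. Let $N$ be a set of $q$ indices, and put $b=\sqrt{xp/q}$, which is of order $p^{1/8}$. Set $\beta_j=-b$ for $j\in N$ and $\beta_j=b$ otherwise.

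The unrestricted estimates $\tilde\beta_j$ have variances at most one. So, with probability tending to one,
$$\max_j|\tilde\beta_j-\beta_j|\le\zeta\equiv2\sqrt{\log p}=o(b).$$
This proves the claim about $t$-ratios. We work on this event.

For a subset $S$, put $d_S=p-|S|$ and
$$\delta_S=\frac{\sum_{j\notin S}\tilde\beta_j}{|S|+1/\tau}.$$
Let $r_S$ have entries $-\delta_S$ on $S$ and $\tilde\beta_j$ off $S$. Then $\mathbf 1^\top r_S=\delta_S/\tau$, so $\Omega r_S$ vanishes on $S$. These are the normal equations for model $S$. Its estimates are thus $\tilde\beta_j+\delta_S$ for $j\in S$, and $B_Sy=Zr_S$.

We apply Lemma 3 with $v=-bZ\Omega^{-1}\mathbf 1_N$. Condition (a) holds because
$$\|v\|^2=b^2\Big(q-\frac{\tau q^2}{1+\tau p}\Big)=xp+o(p).$$

For (b), note that $\sum_{j\notin S}\tilde\beta_j\ge(b-\zeta)d_S-2bq$. If this lower bound is nonnegative, dividing it by $p+1/\tau$ bounds $\delta_S$ from below. If it is negative, then $d_S\le3q$ and $\delta_S\ge-4bq/p$ for large $p$. In both cases $\delta_S\ge b\{d_S/p-o(1)\}$, uniformly in $S$. The same lower bound holds for $-\tilde\beta_j$ when $j\in N$. Therefore
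$$v^\top B_Sy=b\sum_{j\in N\setminus S}(-\tilde\beta_j)+b\,|N\cap S|\,\delta_S\ge qb^2\{d_S/p-o(1)\}=xd_S-o(p).$$

For (c), let $\Sigma=\sum_{j\notin N}\tilde\beta_j$, and let $\pi_j=q\tilde\beta_j/\Sigma$ for $j\notin N$. These numbers sum to $q$ and lie in $[0,2q/p]\subset[0,1]$ for large $p$. The vertices of the polytope $\{\pi\in[0,1]^{p-q}:\sum_j\pi_j=q\}$ are the indicators of sets of size $q$. Hence there are weights $\tilde w$ on sets $S$ of size $q$, disjoint from $N$, under which each $j\notin N$ is included with total weight $\pi_j$.

For each such $S$ we have $\sum_{i\notin S}\tilde\beta_i=\Sigma+O(qb)$, and so $\tilde\beta_j+\delta_S=\Sigma/q+O(b)$. The averaged estimate of coefficient $j\notin N$ is therefore
$$\pi_j\{\Sigma/q+O(b)\}=\tilde\beta_j+O(1/b).$$
Thus $g(\tilde w)=Zr$, where $r_j=\tilde\beta_j$ on $N$ and $r_j=O(1/b)$ elsewhere. Also, $\mathbf 1^\top r$ is an average of the numbers $\delta_S/\tau$, so it is $O(pb/q)=O(p^{3/8})$. Hence
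$$\|g(\tilde w)\|^2=\|r\|^2+\tau(\mathbf 1^\top r)^2=xp+o(p),\qquad d(\tilde w)=p-q .$$

Lemma 3 now applies. Since $v$ is nonrandom, $\epsilon^\top v=O_p(\sqrt p)$, and (1) gives $\mathcal E_n\to x$.

Under Assumption 4(ii), $Z^\top Z$ is Wishart with $n-2$ degrees of freedom and scale matrix $(1-\rho)(I+\rho\mathbf 1\mathbf 1^\top)$. Take $\tau=\rho$ and rescale. Then $Z^\top Z=\Omega^{1/2}(I+E)\Omega^{1/2}$, where $\|E\|=O_p(\sqrt{p/n})=o_p(1/p)$; see Vershynin (2018, Section 4.6).

By polar decomposition, $Z=RZ_0$, where $Z_0^\top Z_0=\Omega$ and $R$ is an operator on $V$ with $\|R-I\|=O_p(1/p)$. Passing from $Z_0$ to $Z$ changes all the projections by $O_p(1/p)$, uniformly in $S$. Since $\|Z_0\beta\|=O(p^{9/8})$, it changes all the vectors $B_Sy$ by $O_p(p^{1/8})=o_p(\sqrt p)$. Conditions (a)–(c) therefore persist, with $v$ built from $Z_0$ and hence independent of $u$. The variances of the $\tilde\beta_j$ change by a factor $1+o_p(1)$. The conclusions follow as before. ∎

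**Proof of Theorem 4.** *Lower bounds.* Fix $x\in(0,\bar G_c)$, $s\in(0,1)$ and $\kappa>-\frac12\log(1-s^2)$. The equation
$$2a(1+a)+as^2=s\sqrt{x-a^2(1-s^2)}\tag{10}$$
has a unique root $a=a(x,s)$ in $(0,\sqrt x)$. Indeed, the left side increases from zero, the right side decreases, and the left side is larger at $a=\sqrt x$. The root is continuous in $(x,s)$. Put $b=\sqrt{x-a^2}$.

The maximum over $\phi$ of $bs\cos\phi\sin\phi-as^2\cos^2\phi$ is $(\sqrt{b^2s^2+a^2s^4}-as^2)/2$. By (10), a maximizing $\phi$ satisfies
$$a(1+a)+as^2\cos^2\phi=bs\cos\phi\sin\phi.\tag{11}$$
Set $a_1=(1+a-s^2\cos^2\phi)/s$ and $a_2=b+s\cos\phi\sin\phi$.

Write $V=U\oplus\mathrm{span}(e,f,h)$, with $e,f,h$ orthonormal and orthogonal to $U$. For a unit vector $z\in U$, put
$$\eta_z=\sqrt p\,(a_1z+a_2e),\qquad \ell_z=z\cos\phi-e\sin\phi,\qquad \chi=\eta_z^\top\ell_z .$$
The number $\chi$ does not depend on $z$. Define two models $(z,\pm)$, each spanned by the core and the two orthogonal vectors
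$$Th+\eta_z\pm p\chi f\qquad\text{and}\qquad \ell_z\mp f/p .$$
The list contains model $L$ and the models $(z,\pm)$ for $\lfloor e^{\kappa p}/3\rfloor$ independent uniform directions $z$, drawn independently of $u$. Take $\mu=Th$.

We have $B_{z,\pm}y=B_{z,\pm}(\epsilon-\eta_z\mp p\chi f)$. As $T\to\infty$, the direction of the first spanning vector tends to $h$. The vector $\eta_z\pm p\chi f$ is orthogonal both to $h$ and to the second spanning vector. Let $\theta$ be the unit vector in the direction of $\epsilon_U$, so that $\epsilon=\sqrt p\,\theta+o_p(\sqrt p)$. Put $\xi=z^\top\theta$. For $T$ large enough, uniformly in $z$,
$$\frac{B_{z,\pm}y}{\sqrt p}=\theta-a_1z-a_2e-\xi\cos\phi\;\ell_z\mp\sqrt p\,\chi f+o_p(1).\tag{12}$$

Take $v=-\sqrt p\,(a\theta+be)$, so that $\|v\|^2=xp$. By (12), $v^\top B_{z,\pm}y/p=Q(\xi)+o_p(1)$ uniformly, where
$$Q(\xi)=-a+ba_2+(aa_1-b\cos\phi\sin\phi)\,\xi+a\xi^2\cos^2\phi .$$
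Substitution gives $Q(s)=a^2+b^2=x$, and (11) gives $Q'(s)=0$. Since $Q$ is convex, $Q\ge x$. This verifies condition (b) of Lemma 3, which is trivial for model $L$.

Given $\theta$, each $\xi$ has density proportional to $(1-\xi^2)^{(p-6)/2}$. It falls in $[s,s+1/p]$ with probability $(1-s^2)^{p/2}e^{o(p)}$. By the choice of $\kappa$, the number of listed directions in this range tends to infinity in probability. Given $\theta$ and the values of $\xi$, their components orthogonal to $\theta$ are independent and centered, with norm at most one. The average of these directions is therefore $s\theta+o_p(1)$.

Let $\tilde w$ put equal weight on the corresponding models, with both signs. The terms in $f$ cancel, and (12) gives
$$\frac{g(\tilde w)}{\sqrt p}=(1-a_1s-s^2\cos^2\phi)\,\theta+(s\cos\phi\sin\phi-a_2)\,e+o_p(1)=\frac{v}{\sqrt p}+o_p(1).$$
Since $d(\tilde w)=p-2$, condition (c) holds.

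We have $\epsilon^\top v/p\xrightarrow{p}-a$. By Lemma 3 and (1), the excess risk averaged over the random list tends to $x+2a(x,s)$. For each $n$, some fixed list has excess risk at least this average.

Given $\kappa>0$, choose $s$ small enough and let $x\uparrow\bar G_c$. Since $a(\bar G_c,s)>0$, this proves (i). If $\kappa$ is unrestricted, also let $s\uparrow1$. Then (10) becomes $2a^2+3a=\sqrt{\bar G_c}$, which gives the lower bound in (ii).

*Upper bound in (ii).* We may assume that the list contains a restricted model. Let $g_0=By$ be the point of least norm in the convex hull of $\{B_my:m\ne L\}$, where $B$ is a measurable choice of convex combination. Then $0\preceq B\preceq I$ and $\mathrm{Tr}B\ge p-r_n$.

Let $\hat\omega$ be the total weight that $\hat w$ puts on restricted models. Compare $\hat w$ with the weights that produce $\hat\omega g_0$. Lemma 1(ii) and (3) give
$$\|\hat g-\hat\omega g_0\|^2\le\|\hat g\|^2-\hat\omega^2\|g_0\|^2\le2\hat\sigma_L^2r_n=o_p(p).\tag{13}$$

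The function $\|g_0\|$ is 1-Lipschitz in $\epsilon$, being a minimum of such functions. By (G1), we may pass to a subsequence along which $\|g_0\|/\sqrt p\xrightarrow{p}\gamma\in[0,\infty]$. Suppose that $\gamma=\infty$. Then $\hat\omega^2\|g_0\|^2\le\|\hat g\|^2\le\hat\sigma_L^2\hat\omega p$ forces $\hat\omega\xrightarrow{p}0$ and $\hat x\xrightarrow{p}0$, so $\mathcal E_n\to0$. From now on let $\gamma<\infty$.

Let primes refer to a second noise vector $\epsilon'$, and put $\Delta=\epsilon-\epsilon'$. The vector $B'y=g_0'+B'\Delta$ belongs to the convex hull that defines $g_0$. By (3),
$$\|g_0-g_0'-B'\Delta\|^2\le\|g_0'+B'\Delta\|^2-\|g_0\|^2.\tag{14}$$
Since $\|g_0'\|\le\|g_0\|+\|\Delta\|$, it follows that
$$\|g_0-g_0'\|\le\|\Delta\|+2\sqrt{\|\Delta\|(\|g_0\|+\|\Delta\|)}.$$
Where $\|\epsilon\|$ and $\|g_0\|$ are $O(\sqrt p)$, moving $\epsilon$ by at most $p^{1/4}$ thus changes $\epsilon^\top g_0$ by $o(p)$. Apply (G3) to the sets where $\epsilon^\top g_0$ is at most, and at least, its median. This shows that $\epsilon^\top g_0$ is within $o_p(p)$ of its median. Moreover, $\epsilon^\top g_0/p$ has a bounded second moment by (G1). Along a further subsequence, $-\epsilon^\top g_0/p$ therefore converges in $L^1$ to a constant $a_0$.

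To bound $a_0$, we use an exchangeable pair, a device due to Stein (1986). Fix $n$ and take $\epsilon=(1-\delta)\epsilon'+\sqrt{2\delta-\delta^2}\,\epsilon''$, where $\epsilon'$ and $\epsilon''$ are independent standard normal vectors in $V$. Then $\mathbb E\|g_0'\|^2=\mathbb E\|g_0\|^2$. As $\delta\downarrow0$, the right side of (14) has expectation
$$2\delta\,\mathbb E\{\mathrm{Tr}B^2-\epsilon^\top Bg_0\}+O(\delta^2).$$
We also have $\mathbb E\|\Delta\|^2=2\delta p$ and, by exchangeability,
$$\mathbb E\,\Delta^\top(g_0-g_0'-B'\Delta)=2\delta\,\mathbb E\{\epsilon^\top g_0-\mathrm{Tr}B\}+O(\delta^2).$$
Apply the Cauchy–Schwarz inequality and (14), divide by $4\delta^2$, and let $\delta\downarrow0$. This gives
$$\big(\mathbb E\{\mathrm{Tr}B-\epsilon^\top g_0\}\big)^2\le p\,\mathbb E\{\mathrm{Tr}B^2-\epsilon^\top Bg_0\}.$$
Since $\|B-I/2\|\le1/2$, we have $-\epsilon^\top Bg_0\le(\|\epsilon\|\|g_0\|-\epsilon^\top g_0)/2$. Dividing by $p^2$ and letting $n\to\infty$ yields $(1+a_0)^2\le1+(\gamma+a_0)/2$, that is,
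$$2a_0^2+3a_0\le\gamma.\tag{15}$$

By (1) and (13),
$$\{L_n(\hat w)-L_n(w_L)\}/p=\hat\omega^2\gamma^2+2\hat\omega a_0+o_p(1).$$
The proof of (8) did not use Assumption 3, so $\hat\omega^2\gamma^2\le\bar G_c+o_p(1)$. If $a_0\le0$, we are done. Otherwise put $\hat a=\hat\omega a_0$. By (15) and $\hat\omega\le1$,
$$2\hat a^2+3\hat a\le\hat\omega\gamma\le\sqrt{\bar G_c}+o_p(1).$$
Hence $2\hat a\le\big(\sqrt{9+8\sqrt{\bar G_c}}-3\big)/2+o_p(1)$. Every subsequence has a further subsequence to which this argument applies, which proves the upper bound. ∎
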